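# Exact Worst-Case Growth Rates of Active Set Strategies with Limited Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

An active set strategy replaces a convex program by a sequence of reduced problems. Some constraints, such as equations and bounds, are permanent. Of the remaining $m$ inequality constraints, only those are kept that were violated or nearly active at one of the last $p$ iterates. The case $p=1$ is the rule of Lehmann's strictly feasible sequential convex programming method, applied to a fixed subproblem.

We determine the worst-case growth of the number of rounds, assuming that the reduced problems have unique solutions and are solved exactly. For fixed $p$ this number is $\lambda_p^{\,m+o(m)}$, where $\lambda_p>1$ solves $\lambda^{p+1}=\lambda^p+1$. For $p=1$ the base is the golden ratio. If no active set has more than $w$ elements, the worst case is $\lambda_{p-1}^{\,w+o(w)}$, however large $m$ is.

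Both bases are approached by linear programs of polynomial size with permanent equations and bounds. They are also approached by strictly convex subproblems of the method of moving asymptotes with sufficiently distant asymptotes.

## 1. INTRODUCTION

This paper analyzes the cost of removing constraints from a convex program while it is being solved. The problem under consideration is

$$
\begin{array}{lll}
\min\limits_x & f(x) & x\in X\\
\text{s.t.} & c_j(x)\le 0, & j=1,\dots,m,
\end{array}\tag{1.1}
$$

where $X\subset\mathbb R^n$ is convex and compact, and $f,c_1,\dots,c_m$ are convex and continuous on $X$. The constraints describing $X$ are called permanent, since they are never removed.

The question arises from the strictly feasible sequential convex programming method (SCPF) of Lehmann [10]. Its active set strategy keeps an inequality constraint if its current value is at least $-a$, for a given parameter $a$. A constraint that was kept before also stays if its multiplier is nonzero, see Section 7.1.1 of [10]. The outlook of [10] proposes to use an active set strategy inside the convex subproblems as well.

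We ask how many rounds this rule can need on a single subproblem, and how much is gained by letting it remember $p$ iterates instead of one. Age limits of this kind are common in cutting plane codes, see Achterberg [1].

Let $\lambda_h>1$, $h=0,1,\dots$, be the solution of

$$
\lambda^{-1}+\lambda^{-(h+1)}=1. \tag{1.2}
$$

Thus $\lambda_0=2$, $\lambda_1=(1+\sqrt5)/2$, $\lambda_2\approx1.466$ and $\lambda_3\approx1.380$. Suppose that all reduced problems have unique solutions and are solved exactly. We show that the number $T$ of rounds satisfies

$$
T<\lambda_p^{\,m}+pm\ln\lambda_p
\qquad\text{and}\qquad
T<\lambda_{p-1}^{\,w}+(p-1)w\ln\lambda_{p-1}, \tag{1.3}
$$

where $w$ is the size of the largest active set. The main result is that, for each fixed $p$, neither base can be decreased. The examples are linear programs of polynomial size in which $X$ is given by equations and bounds.

Convergence of methods that discard inactive constraints goes back to Topkis [13] and to Eaves and Zangwill [5]. If all violated constraints are added and none is removed, every round contributes a member of an optimal basis. A linear program in $n$ variables then needs at most $n$ rounds, see Clarkson [2]. This argument fails once constraints can be forgotten.

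For methods that insert one index per step, exponential examples start with Klee and Minty [9]. Recent ones for Wolfe's method are given by Disser and Mosis [4].

The closest earlier work concerns methods that use all improving indices at once. Schurr and Szabó [11] prove an exponential lower bound for the process BottomTop on cubes with abstract objective functions. This process is a dual counterpart of the case $p=1$, $a=0$ without permanent constraints. Friedmann [7] and Fearnley [6] construct binary counters for strategy improvement and policy iteration. We are not aware of an earlier determination of the base for the strategy studied here, or of its dependence on the memory.

Two tools are taken from extremal set theory. The upper bounds use an inequality of Tuza [14]. The sharp lower bounds use a special case of the capacity theorem of Gargano, Körner and Vaccaro [8]. Both are proved below in the form required.

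In Chapter 2 the algorithm is formulated and its basic properties are derived. Chapter 3 reduces the worst case to a problem on set sequences and determines its growth rate. The examples are transferred to the subproblems of SCPF in Chapter 4.

## 2. BASIC THEORY OF ACTIVE SET STRATEGIES

We write $[m]:=\{1,\dots,m\}$. For $\mathbb A\subseteq[m]$, the reduced problem $\mathrm R(\mathbb A)$ is to minimize $f$ on $X$ subject to $c_j(x)\le0$, $j\in\mathbb A$.

**Algorithm 1.** Active set strategy with memory $p$

*Step 0:* Choose $a\ge0$, an integer $p\ge1$ and $\mathbb A^{(0)}\subseteq[m]$. Let $k:=0$.

*Step 1:* Compute the solution $x^{(k)}$ of $\mathrm R(\mathbb A^{(k)})$.

*Step 2:* If $x^{(k)}$ is feasible for (1.1), set $T:=k$ and STOP.

*Step 3:* Define

$$
\mathbb A^{(k+1)}:=\bigl\{j\in[m] \bigm| c_j(x^{(i)})\ge-a \text{ for some } i\ge 0 \text{ with } k-p<i\le k\bigr\}. \tag{2.1}
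$$

Set $k:=k+1$ and goto Step 1.

We call $T$ the number of rounds. The last iterate solves (1.1), as it is feasible and solves a relaxation.

**Assumption 1.** *Problem (1.1) is feasible, and each reduced problem met in Step 1 has a unique solution.*

Uniqueness is automatic if $f$ is strictly convex. A constraint with a nonzero multiplier at $x^{(k)}$ satisfies $c_j(x^{(k)})=0$. On a fixed subproblem, rule (7.4) of [10] therefore coincides with (2.1) for $p=1$, if the constraints marked by the user are included in $X$.

The lower bounds will hold for a larger class of rules.

**Definition 1.** *A rule with memory $p$ replaces (2.1) by any subset of it that contains all constraints violated at $x^{(k)}$ and all constraints with a nonzero multiplier in $\mathrm R(\mathbb A^{(k)})$.*

**Definition 2.** *For fixed $a$, let $T_p(m)$ be the largest number of rounds of Algorithm 1 under Assumption 1, over all problems (1.1) with $m$ constraints $c_j$, all dimensions and all $\mathbb A^{(0)}$. Let $\widehat T_p(w)$ be the corresponding number if $m$ is arbitrary and $|\mathbb A^{(k)}|\le w$ for $k=0,\dots,T$.*

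For a run of Algorithm 1 we denote the binding and the violated constraints by

$$
B_k:=\{j\in\mathbb A^{(k)}\mid c_j(x^{(k)})=0\},\qquad
V_k:=\{j\in[m]\mid c_j(x^{(k)})>0\},
$$

with $V_k:=\emptyset$ for $k>T$. The following lemma is the only place where the upper bounds use convexity.

**Lemma 2.1.** *Under Assumption 1, Algorithm 1 terminates, and the following holds for $0\le k\le T$.*

1. *$V_i\cap B_k\ne\emptyset$ for all $i<k$.*
2. *The sets $B_k,V_k,V_{k+1},\dots,V_{k+p}$ are pairwise disjoint.*
3. *$B_k\cup V_k\cup\dots\cup V_{k+p-1}\subseteq\mathbb A^{(\min\{k+p,T\})}$.*

*Proof.* We first show that $x^{(k)}$ is the unique solution of $\mathrm R(B_k)$. Suppose that $x\ne x^{(k)}$ is feasible for $\mathrm R(B_k)$ with $f(x)\le f(x^{(k)})$. The constraints in $\mathbb A^{(k)}\setminus B_k$ are strictly satisfied at $x^{(k)}$. By convexity, points of the segment $[x^{(k)},x]$ close to $x^{(k)}$ also solve $\mathrm R(\mathbb A^{(k)})$. This contradicts Assumption 1.

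If the algorithm does not stop at $x^{(k)}$, then $\mathbb A^{(k+1)}\supseteq B_k\cup V_k$ and $V_k\neq\emptyset$. Hence $x^{(k+1)}$ is feasible for $\mathrm R(B_k)$ and differs from $x^{(k)}$, which gives $f(x^{(k+1)})>f(x^{(k)})$. No active set is repeated, so the algorithm terminates.

For $i<k$ we have $f(x^{(i)})<f(x^{(k)})$. Thus $x^{(i)}$ is infeasible for $\mathrm R(B_k)$, which is the first statement.

By (2.1), $B_i\cup V_i\subseteq\mathbb A^{(l)}$ holds for $i<l\le\min\{i+p,T\}$. Together with $B_l\subseteq\mathbb A^{(l)}$, $V_l\cap\mathbb A^{(l)}=\emptyset$ and $V_T=\emptyset$, this gives the other two statements. □

## 3. WORST-CASE BEHAVIOR

### 3.1 Notation and Analysis

The memory $p$ and the parameter $a$ are fixed throughout. We isolate the combinatorial content of Lemma 2.1.

**Definition 3.** *Let $V_0,\dots,V_T\subseteq[m]$, let $V_k:=\emptyset$ for $k>T$, and put*

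$$
C_k:=[m]\setminus(V_k\cup\dots\cup V_{k+p}).
$$

*The sequence is admissible of length $T$ if*

$$
\begin{aligned}
V_i\cap V_k&=\emptyset &&\text{for } 0<k-i\le p, &&\qquad(3.1)\\
V_i\cap C_k&\ne\emptyset &&\text{for } 0\le i<k\le T. &&\qquad(3.2)
\end{aligned}
$$

Condition (3.2) says that no set is covered by $p+1$ consecutive later ones. It implies $V_i\neq\emptyset$ for $i<T$. We do not require $V_T=\emptyset$. By Lemma 2.1, the violated sets of every run of Algorithm 1 form an admissible sequence.

To turn an admissible sequence into a linear program, we set $M:=4m(T+1)$ and

$$
\gamma_{jk}:=\begin{cases}0,& j\in C_k,\\ M,& j\in V_k\text{ and }k<T,\\ -2,&\text{otherwise.}\end{cases}\tag{3.3}
$$

**Definition 4.** *A network for an admissible sequence is an acyclic directed graph whose source-sink paths are numbered $0,\dots,T$, together with $m+1$ integer weight functions on the arcs, bounded by $M$ in absolute value. The total weights of path $k$ must be $k,\gamma_{1k},\dots,\gamma_{mk}$.*

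Parallel arcs are allowed, so every admissible sequence has a network with $T+1$ arcs.

Given a network, let $Z$ be the set of unit flows from the source to the sink. It is described by the conservation equations and $0\le z\le1$. It equals the convex hull of the incidence vectors $z_0,\dots,z_T$ of the paths. The weights define linear functions with $\theta(z_k)=k$ and $\gamma_j(z_k)=\gamma_{jk}$.

With $\kappa:=\lfloor a\rfloor+1$, we consider

$$
\begin{array}{lll}
\min\limits_{z,\xi} & f(z,\xi):=4m\,\theta(z)-\sum\limits_{j=1}^m\xi_j & (z,\xi)\in X:=Z\times[-1,1]^m\\
\text{s.t.} & c_j(z,\xi):=\kappa\,(\gamma_j(z)+\xi_j)\le0, & j=1,\dots,m.
\end{array}\tag{3.4}
$$

### 3.2 Preliminary Results

The first lemma yields both bounds in (1.3). Inequality (3.5) is due to Tuza [14]. Similar sampling arguments are used by Clarkson and Shor [3].

**Lemma 3.1.** *Let $B_k,V_k$, $k=0,\dots,T$, be finite sets with $B_k\cap V_k=\emptyset$ and $V_i\cap B_k\ne\emptyset$ for $i<k$. Put $V_k:=\emptyset$ for $k>T$. If $h\ge0$ and*

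$$
|B_k|+|V_k|+\dots+|V_{k+h}|\le\mu,\qquad k=0,\dots,T,
$$

*then $T+1\le\lambda_h^{\,\mu}+h\mu\ln\lambda_h$.*

*Proof.* Write $\lambda:=\lambda_h$. Let a random set contain each index independently with probability $\lambda^{-1}$. Consider the event that it contains $B_k$ and misses $V_k$. By (1.2), this event has probability $\lambda^{-e_k}$, where $e_k:=|B_k|+(h+1)|V_k|$. The events are pairwise disjoint, so

$$
\sum_{k=0}^T\lambda^{-e_k}\le1. \tag{3.5}
$$

Rearranging the sum of the exponents gives

$$
\sum_{k=0}^Te_k=\sum_{k=0}^T\Bigl(|B_k|+\sum_{s=0}^h|V_{k+s}|\Bigr)+\sum_{s=0}^{h-1}(h-s)|V_s|\le(T+1)\mu+h\mu .
$$

Jensen's inequality and $\exp(-t)\ge1-t$ lead to

$$
1\ge(T+1)\,\lambda^{-\mu-h\mu/(T+1)}\ge\lambda^{-\mu}\,(T+1-h\mu\ln\lambda).\qquad\square
$$

Next we show that admissibility is the only restriction on a run. All lower bounds are obtained through this lemma.

**Lemma 3.2.** *Let an admissible sequence of length $T\ge1$ and a network for it be given. Started with $\mathbb A^{(0)}=\emptyset$, every rule with memory $p$ needs exactly $T$ rounds on (3.4). Assumption 1 holds, and $\mathbb A^{(k)}\cap V_k=\emptyset$ for $k=0,\dots,T$.*

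*Proof.* Define $x_k:=(z_k,\xi)$ with $\xi_j=0$ for $j\in C_k$ and $\xi_j=1$ otherwise. Then

$$
c_j(x_k)=\begin{cases}0,&j\in C_k,\\ \kappa(M+1),&j\in V_k\text{ and }k<T,\\ -\kappa<-a,&\text{otherwise.}\end{cases}\tag{3.6}
$$

In particular, $x_T$ is feasible for (3.4). We claim that $x_k$ is the unique solution of $\mathrm R(\mathbb A)$ whenever

$$
C_k\subseteq\mathbb A\subseteq[m]\setminus V_k. \tag{3.7}
$$

Feasibility of $x_k$ for $\mathrm R(\mathbb A)$ follows from (3.6). Consider the linear function

$$
\Lambda(z):=4m\,\theta(z)+\sum_{j\in C_k}\gamma_j(z).
$$

We have $\Lambda(z_k)=4mk$. For $i>k$ we get $\Lambda(z_i)\ge4m(k+1)-2m>4mk$. For $i<k$, condition (3.2) gives $\Lambda(z_i)\ge M-2m>4mk$. Hence $z_k$ is the unique minimizer of $\Lambda$ on $Z$.

Every feasible point of $\mathrm R(\mathbb A)$ satisfies

$$
f(z,\xi)\ge f(z,\xi)+\sum_{j\in C_k}(\gamma_j(z)+\xi_j)=\Lambda(z)-\sum_{j\notin C_k}\xi_j\ge f(x_k).
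$$

Equality in the last step forces $z=z_k$ and $\xi_j=1$ for $j\notin C_k$. Equality in the first step then forces $\xi_j=0$ for $j\in C_k$. This proves the claim.

Moreover, the bounds on $\xi_j$ are inactive at $x_k$ for $j\in C_k$. Stationarity with respect to $\xi_j$ shows that the multiplier of $c_j$ equals $1/\kappa\ne0$.

We now follow the run. The unique solution of $\mathrm R(\emptyset)$ is $x^{(0)}=(z_0,1,\dots,1)$. It violates the constraints in $C_0\cup V_0$, and all others have value $-\kappa$.

Let $k<T$ and suppose that $x^{(i)}=x_i$ for $1\le i\le k$, with (3.7) valid at these steps. For $0\le i\le k$, the constraints with $c_j(x^{(i)})\ge-a$ form the set

$$
E_i:=C_i\cup V_i=[m]\setminus(V_{i+1}\cup\dots\cup V_{i+p}),
$$

where we used (3.1). Each of them is violated or has a nonzero multiplier. As $V_k\neq\emptyset$, the algorithm does not stop, and Definition 1 gives

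$$
C_{k+1}\subseteq E_k\subseteq\mathbb A^{(k+1)}\subseteq\bigcup_{i\ge0,\ k-p<i\le k}E_i\subseteq[m]\setminus V_{k+1}.
$$

This is (3.7) for $k+1$, so $x^{(k+1)}=x_{k+1}$. By induction the run stops at $x_T$. □

To keep (3.4) small, we need networks with few arcs. They exist if the sequence is driven by a counter. We denote the digits of $N$ in base $q$ by $N_0,N_1,\dots$, starting with the least significant one.

**Lemma 3.3.** *Let $P,r\ge1$ and $q\ge2$, and let an admissible sequence satisfy $P(q^r-1)\le T<Pq^r$. Suppose that for each $j\in[m]$ and $0\le t<P$ there is a position $i(j,t)\in\{0,\dots,r-1\}$ with the following property: for $0\le N\le q^r-2$, the number $\gamma_{j,NP+t}$ depends on $N$ only through the digits of $N$ and $N+1$ in this position. Then the sequence has a network with at most $P(2qr+1)$ arcs.*

*Proof.* Take nodes $(t,i,\eta)$ with $0\le t<P$, $0\le i\le r$ and a carry $\eta\in\{0,1\}$. For $i<r$ and each digit $d$, insert an arc from $(t,i,\eta)$ to $(t,i+1,\lfloor(d+\eta)/q\rfloor)$. Identify all nodes $(t,0,1)$ with the source and all nodes $(t,r,0)$ with the sink. Delete all arcs that lie on no source-sink path.

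The paths correspond to the pairs $(t,N)$ with $0\le N\le q^r-2$, and such a path gets the number $NP+t$. Its arc in position $i$ determines $N_i=d$ and $(N+1)_i=(d+\eta)\bmod q$.

For $\theta$, give this arc the weight $Pdq^i$, increased by $t$ if $i=0$. For $\gamma_j$, put the whole value on the arc in position $i(j,t)$. Each of the at most $P$ remaining numbers $k=P(q^r-1),\dots,T$ is represented by an arc of its own from the source to the sink. □

The digits of our counter will be stored as periodic patterns of violated constraints. The next lemma provides sufficiently many such patterns. It is a special case of the theorem of Gargano, Körner and Vaccaro [8]. The proof is a multidimensional form of their chaining argument, see also Simonyi [12].

For integers $v,b\ge1$ we define

$$
L:=b+(p+1)v,\qquad \beta:=\frac{(v+b)^{v+b}}{v^v\,b^b}. \tag{3.8}
$$

**Lemma 3.4.** *Let $1<\beta'<\beta$. There are arbitrarily large integers $\ell$, together with $q\ge(\beta')^{\ell/L}$ and sets $W_d(t)\subseteq[\ell]$ for $0\le d<q$ and $t\in\mathbb Z_L$, such that:*

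1. *$|W_d(t)|=v\ell/L$.*
2. *$W_d(t),\dots,W_d(t+p)$ are pairwise disjoint.*
3. *$W_{d'}(t+s)\not\subseteq W_d(t)\cup\dots\cup W_d(t+p)$ for $d'\ne d$ and $0\le s\le p$.*

*Proof.* Let $D:=\{0,p+1,\dots,(v-1)(p+1)\}\subseteq\mathbb Z_L$. For fixed $t$, the sets $S_{t,s}:=D-t-s$, $s=0,\dots,p$, are pairwise disjoint. The complement $F_t$ of their union has $b$ elements.

To a word $\omega\in\mathbb Z_L^\ell$ we assign the sets $W_\omega(t):=\{j\mid\omega_j+t\in D\}$. They satisfy the second property. They also satisfy the first one if all symbols occur equally often in $\omega$.

Call two words $(t,s)$-separated if each of them has a symbol from $S_{t,s}$ in some position where the other has a symbol from $F_t$. The third property holds for any family of words that are pairwise $(t,s)$-separated for all $J:=L(p+1)$ pairs $(t,s)$.

We first treat a single pair $(t,s)$. Let $\Omega$ be the set of words of length $L\nu$ containing each symbol $\nu$ times. Declare two words of $\Omega$ equivalent if

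- they have the same symbols outside $S_{t,s}\cup F_t$ in the same positions,
- their subsequences of symbols from $S_{t,s}$ agree, and
- their subsequences of symbols from $F_t$ agree.

Within a class, a word is determined by the choice of $v\nu$ positions for the symbols from $S_{t,s}$ among $(v+b)\nu$ fixed positions. Every choice occurs, so each class has

$$
K:=\binom{(v+b)\nu}{v\nu}
$$

elements. Two distinct words of a class are $(t,s)$-separated, because neither of two different sets of equal size contains the other.

The number $Q:=|\Omega|/K$ of classes is the same for all pairs. Enumerate the pairs by $\rho=1,\dots,J$, and let $\chi_\rho:\Omega\to\mathbb Z_Q$ number the classes of pair $\rho$.

We now treat all pairs at once. Let $G:=\{1,\dots,g\}^J$, and let $\mathbf e_\rho$ be the $\rho$-th unit vector. An array $\omega=(\omega_u)_{u\in G}\in\Omega^G$ is read as a word of length $\ell:=L\nu g^J$. Its signature consists of the sums

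$$
\sum_{\rho:\ y-\mathbf e_\rho\in G}\chi_\rho(\omega_{y-\mathbf e_\rho})\in\mathbb Z_Q,\qquad y\in\{1,\dots,g+1\}^J. \tag{3.9}
$$

Some signature is shared by

$$
q\ge|\Omega|^{g^J}Q^{-(g+1)^J}=K^{g^J}Q^{\,g^J-(g+1)^J}
$$

arrays. Let $\omega\ne\omega'$ be two of them and fix $\rho$. Among all $u$ with $\omega_u\ne\omega'_u$, choose one whose coordinate $u_\rho$ is maximal.

Consider (3.9) at $y=u+\mathbf e_\rho$. Every term other than the $\rho$-th belongs to a grid point with $\rho$-th coordinate $u_\rho+1$, where the two arrays agree. Hence $\chi_\rho(\omega_u)=\chi_\rho(\omega'_u)$. Thus $\omega$ and $\omega'$ are separated for pair $\rho$, and the $q$ arrays have all three properties.

Finally,

$$
q^{L/\ell}\ge K^{1/\nu}\,Q^{(1-(1+1/g)^J)/\nu}.
$$

By Stirling's formula, $K^{1/\nu}\to\beta$ as $\nu\to\infty$. Fix $\nu$ with $K^{1/\nu}>\beta'$. The right hand side then exceeds $\beta'$ for all large $g$. □

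It remains to join the patterns into one sequence. A register cannot pass directly from one pattern to another, because of (3.1). We therefore change one register at a time and keep its old digit in a spare register meanwhile.

**Lemma 3.5.** *Let sets as in Lemma 3.4 be given, let $r\ge1$ and $P:=2rL$. There is an admissible sequence of length $T=Pq^r-1$ on $(r+1)\ell+P$ indices, with $|V_k|\ge rv\ell/L$ for $k=0,\dots,T$. It satisfies the assumptions of Lemma 3.3.*

*Proof.* The indices consist of $P$ markers, numbered $0,\dots,P-1$, and of $r+1$ copies of $[\ell]$. The copies are called registers $0,\dots,r-1$ and the spare register.

Write $k=NP+t$ with $0\le N<q^r$ and $0\le t<P$, and put $N^+:=(N+1)\bmod q^r$. We call $e:=\lfloor t/L\rfloor\in\{0,\dots,2r-1\}$ the stage of time $k$. The contents of the registers are defined as follows.

- Register $i$ holds $N_i$ if $e\le2i$, is idle if $e=2i+1$, and holds $N_i^+$ if $e\ge2i+2$.
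- The spare register holds $N_i$ if $e=2i+1$, and is idle if $e$ is even.

The set $V_k$ consists of marker $t$ and, for each register holding a digit $d$, of the copy of $W_d(k\bmod L)$ in this register. Exactly $r$ registers hold a digit at any time, which gives the bound on $|V_k|$.

A register changes its digit only across an idle stage, and a stage lasts $L>p$ time steps. Hence a register holds at most one digit during any $p+1$ consecutive times. Together with the second property of Lemma 3.4 and $P>p$, this gives (3.1).

In stages $2i$ and $2i+1$ the registers display $N^+_0,\dots,N^+_{i-1},N_i,\dots,N_{r-1}$. The first $i$ of these digits determine $(N+1)\bmod q^i$, and thus $N\bmod q^i$. So the stage and the contents determine $N$.

Suppose now that (3.2) fails, i.e., $V_{k'}\subseteq V_k\cup\dots\cup V_{k+p}$ with $k'<k\le T$. The marker of $V_{k'}$ shows that $k'\equiv k+s\pmod P$ for some $0\le s\le p$ with $k+s\le T$. The times $k'$ and $k+s$ have the same stage and different values of $N$.

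Hence some register holds a digit $d'$ at time $k'$ and a digit $d\ne d'$ at time $k+s$. It holds no digit other than $d$ at the times $k,\dots,k+p$. As $L$ divides $P$, we obtain

$$
W_{d'}(k+s)=W_{d'}(k')\subseteq W_d(k)\cup\dots\cup W_d(k+p),
$$

with arguments taken modulo $L$. This contradicts Lemma 3.4, so the sequence is admissible.

Finally, let $k=NP+t$ with $N\le q^r-2$. The times $k,\dots,k+p$ belong to the counter value $N$ or to stage $0$ of $N+1$. At these times, the content of register $i$ is determined by $t$, $N_i$ and $(N+1)_i$. The times meet at most one odd stage, so the content of the spare register is determined by $t$ and one digit of $N$, whose position depends only on $t$. The markers depend on $t$ alone. By (3.3), the assumptions of Lemma 3.3 hold. □

### 3.3 Complexity Theorems

The first theorem identifies the worst case with a purely combinatorial quantity.

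**Theorem 3.1.** *For $m,p\ge1$, the number $T_p(m)$ is the largest length of an admissible sequence in $[m]$. It does not depend on $a$, and it is attained by a linear program with permanent equations and bounds.*

*Proof.* By Lemma 2.1, a run with $T$ rounds yields an admissible sequence of length $T$. The sequence $\{1\},\emptyset$ shows that the largest length is at least one. The converse follows from Lemma 3.2 with the network of $T+1$ parallel arcs. □

The next bounds are explicit and remain valid if $p$ grows with $m$.

**Theorem 3.2.** *For all $m,w,p\ge1$,*

$$
(p+1)\bigl(2^{\lfloor m/(p+1)\rfloor}-1\bigr)\le T_p(m)<\lambda_p^{\,m}+pm\ln\lambda_p, \tag{3.10}
$$

$$
\widehat T_p(w)<\lambda_{p-1}^{\,w}+(p-1)w\ln\lambda_{p-1}. \tag{3.11}
$$

*If $m\ge p+1$, there is a linear program (3.4) with at most $6m$ variables on which every rule with memory $p$, started with $\mathbb A^{(0)}=\emptyset$, needs the number of rounds on the left of (3.10).*

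*Proof.* By Lemma 2.1 we may apply Lemma 3.1 with $(h,\mu)=(p,m)$ and with $(h,\mu)=(p-1,w)$. This gives both upper bounds.

The lower bound is trivial for $m\le p$. Otherwise let $P:=p+1$, $r:=\lfloor m/P\rfloor$ and $T:=P(2^r-1)$. Label $Pr$ of the indices by the pairs $(t,i)$ with $0\le t<P$ and $0\le i<r$. Using binary digits, define

$$
V_{NP+t}:=\{(t,i)\mid N_i=0\},\qquad NP+t\le T .
$$

Condition (3.1) is immediate. For (3.2), let $k'=N'P+t<k\le T$. Exactly one of the times $k,\dots,k+p$ has the form $NP+t$, and $N>N'$. No other set of this window contains a pair $(t,i)$.

If this time exceeds $T$, its set is empty, while $V_{k'}$ is not. Otherwise $N>N'$ gives a position with $N'_i=0$ and $N_i=1$. In both cases $V_{k'}$ is not covered.

Lemma 3.3 applies with $q=2$ and yields at most $P(4r+1)\le5m$ arcs. Lemma 3.2 completes the proof. □

We can now prove the main theorem, which shows that both upper bounds have the correct base.

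**Theorem 3.3.** *Fix $p\ge1$, $a\ge0$ and $0<\varepsilon<1$. The following holds for every rule with memory $p$ started with $\mathbb A^{(0)}=\emptyset$.*

1. *For all large $m$ there is a linear program (3.4) with $m$ constraints $c_j$ on which the rule needs at least $\lambda_p^{(1-\varepsilon)m}$ rounds.*
2. *For all large $w$ there is a linear program (3.4) with $m=O(w)$ on which all active sets have at most $w$ elements and the rule needs at least $\lambda_{p-1}^{(1-\varepsilon)w}$ rounds.*

*The programs do not depend on the rule. They have $O(m^2)$ variables and permanent constraints, and integer coefficients of $O(m)$ bits, with constants depending on $p$, $a$ and $\varepsilon$. In particular,*

$$
\lim_{m\to\infty}T_p(m)^{1/m}=\lambda_p,\qquad\lim_{w\to\infty}\widehat T_p(w)^{1/w}=\lambda_{p-1}. \tag{3.12}
$$

*Proof.* Let $(h,\mu):=(p,m)$ in the first case and $(h,\mu):=(p-1,w)$ in the second. For integers $v,b\ge1$ put $L_h:=b+(h+1)v$ and $\pi:=b/(v+b)$. By (3.8),

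$$
\frac{\ln\beta}{L_h}=\frac{-\pi\ln\pi-(1-\pi)\ln(1-\pi)}{\pi+(h+1)(1-\pi)} .
$$

At $\pi=1/\lambda_h$ we have $1-\pi=\lambda_h^{-(h+1)}$, and the right hand side equals $\ln\lambda_h$. By continuity we can fix $v$, $b$ and $1<\beta'<\beta$ with $\ln\beta'/L_h>(1-\varepsilon)\ln\lambda_h$.

Apply Lemma 3.4 and set $\Delta:=\ell L_h/L+2L$. Since $\ln q\ge(\ell/L)\ln\beta'$ and $\ell$ can be taken arbitrarily large, we can fix $\ell$ and $q$ such that

$$
\frac{\ln q}{\Delta}>(1-\varepsilon)\ln\lambda_h . \tag{3.13}
$$

For large $\mu$ let $r:=\lfloor(\mu-\ell)/\Delta\rfloor$, and take the sequence of Lemma 3.5. It uses $r(\ell+2L)+\ell$ indices.

In the first case $L_h=L$, so this number equals $r\Delta+\ell\le m$. We add indices that belong to no $V_k$ until there are $m$ of them. This affects neither admissibility nor the assumptions of Lemma 3.3.

In the second case $L_h=L-v$, and we add no indices. By Lemma 3.2 the set $\mathbb A^{(k)}$ misses $V_k$. Therefore

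$$
|\mathbb A^{(k)}|\le r(\ell+2L)+\ell-rv\ell/L=r\Delta+\ell\le w .
$$

In both cases Lemma 3.2 gives $T=2rLq^r-1\ge q^r$ rounds. As (3.13) is strict and $r=\mu/\Delta-O(1)$, we get $q^r\ge\lambda_h^{(1-\varepsilon)\mu}$ for large $\mu$.

By Lemma 3.3 the network has at most $2rL(2qr+1)=O(m^2)$ arcs. All coefficients of (3.4) are integers of absolute value at most $\kappa M$, and $\ln M=O(m)$. Finally, (3.12) follows together with Theorem 3.2, since $\varepsilon$ is arbitrary. □

## 4. APPLICATION TO SEQUENTIAL CONVEX PROGRAMMING

SCPF allows linear constraints to enter the subproblem unchanged, see Section 7.1.2 of [10]. The objective function is always replaced by its approximation with moving asymptotes. For a linear function $f$ with coefficients $f_i$, the approximation at $\bar x\in X$ is

$$
\tilde f(x)=f(x)+\sum_{i=1}^n\bigl(|f_i|+\tau\bigr)\frac{(x_i-\bar x_i)^2}{|x_i-\alpha_i|}, \tag{4.1}
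$$

see Lemma 5.1 of [10]. Here $\tau>0$, and $\alpha_i$ is the upper asymptote if $f_i\ge0$ and the lower one otherwise. Between the asymptotes, $\tilde f$ is separable and strictly convex. The following corollary shows that this structure does not improve the worst case.

**Corollary 4.1.** *Fix a program (3.4) with $T\ge1$, a point $\bar x\in X$ and $\tau>0$. If the asymptotes are sufficiently far from $X$, then Lemma 3.2 remains true with $\tilde f$ in place of $f$. The lower bounds on the number of rounds in Theorems 3.2 and 3.3 therefore hold for such subproblems of SCPF.*

*Proof.* Consider $\mathrm R(\emptyset)$ and the finitely many reduced problems satisfying (3.7). In each of them, $f$ has a unique minimizer $x^\star$ on a polytope. Hence there is a common $\sigma\in(0,1)$ with

$$
f(x)\ge f(x^\star)+\sigma\|x-x^\star\|_2
$$

at all vertices. By convexity of the norm, this holds at all feasible points.

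The gradient of the sum in (4.1) tends to zero uniformly on $X$ as the asymptotes tend to $\pm\infty$. Once its norm is below $\sigma$, the point $x^\star$ is also the unique minimizer of $\tilde f$. Moreover, $\partial\tilde f/\partial\xi_j<0$, so the multipliers of the constraints in $C_k$ remain nonzero.

The move limits of the subproblem are a fixed fraction of the distance to the asymptotes, so they eventually hold on all of $X$. The induction in the proof of Lemma 3.2 is then unchanged. □

For $a>0$, exponential growth also occurs without permanent constraints. In the example of Theorem 3.2, write each equation as two inequalities, and scale the bounds so that their values on $X$ are at least $-a$. If $\mathbb A^{(0)}$ consists of these constraints, Algorithm 1 never removes them. It then makes the same run on an ordinary linear program with $O(m)$ rows and columns. We do not claim the sharp base in this setting.

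## 5. CONCLUSION AND OUTLOOK

For convex programs whose reduced problems have unique solutions and are solved exactly, the worst-case growth rate of the active set strategy with fixed memory $p$ has been determined. For the rule of SCPF, applied to one subproblem, it is the golden ratio per removable constraint and $2$ per element of the largest active set. A longer memory lowers these bases to $\lambda_p$ and $\lambda_{p-1}$. No rule with memory $p$ in the sense of Definition 1 has smaller ones.

The limits (3.12) are not shown to be uniform in $p$. From $\lambda_p^{\,p}(\lambda_p-1)=1$ one obtains $\lambda_p^{\,p}\le p+1$. Indeed, this is clear for $p=1$, and for $p\ge2$ its failure would give $\lambda_p<1+1/(p+1)$ and hence $\lambda_p^{\,p}<3$. Theorem 3.2 thus yields

$$
T_p(m)<(p+1)^{m/p}+m\ln(p+1).
$$

The worst case is therefore polynomial in $m$ if $p$ is a fixed fraction of $m$, and by (3.10) it is superpolynomial if $p=o(m/\ln m)$. The exact threshold between these ranges remains open.

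The examples have coefficients of exponential magnitude and say nothing about typical problems from free material optimization. The outer iteration of SCPF, in which the approximations change between two updates of the active set, is not covered by this analysis.
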